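# Autoregressive Decision Making without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned law of observable histories is reusable, because each new objective can be handled by planning under the same model. Guarantees that pass through the model's joint-KL error, however, keep an approximation term that no amount of data removes. We show that this term can be eliminated without changing the planner.

Take any initial model with joint-KL error $\kappa$, and any list of $N$ pairs, each consisting of a decision problem and a competing policy. From $n$ trajectories we construct one randomized autoregressive law. For every listed pair, exact closed-loop planning under this law has expected cost at most $1+\varepsilon$ times the competitor's, plus $\Lambda(\kappa+\log N)/(n+1)$. The approximation error is thus divided by the sample size, and further computation makes it arbitrarily small. For recoverable systems driven by observed exogenous shocks, $\Lambda$ does not depend on the horizon $H$, whatever the serial dependence. With strongly convex costs one may take $\varepsilon=0$. The same law also satisfies a joint-KL oracle inequality.

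For recovery cost $D$, the resulting regret $\sqrt{DH\log N/n}$ is minimax optimal, even among learners trained for a single objective. A reachability condition determines, for every finite time-homogeneous system, whether the optimal horizon factor is bounded or linear. A second construction gives one deterministic model that serves all listed objectives with high probability.

**Keywords:** autoregressive learning; misspecification; closed-loop planning; trajectory KL; omniprediction

## 1 Introduction

Xu, Yuan and Zhan (2026) treat sequential operations in two steps: fit an autoregressive law to observed histories, then optimize each objective under the fitted law. Consider $M$ candidate laws, $n$ trajectories of length $H$, objectives of range $B$, and a coverage constant $C_{\rm cov}$. Up to logarithmic and boundedness factors, their results bound plug-in regret by

$$B\sqrt{C_{\rm cov}\Big(\kappa+\frac{H\log M}{n}\Big)},\tag{1}$$

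where $\kappa$ is the joint-KL error of the best candidate. Aggregating the candidates removes the factor $H$. It does not remove $\kappa$, and their Theorem 7 shows that this floor is real. They offer the example as a benchmark for methods that aim to be insensitive to realizability. Since $\kappa$ is a sum over $H$ periods, a constant excess loss per token makes (1) vacuous at long horizons.

The usual remedy is to train for one objective, which gives up reuse. We ask whether a single law, even one that remains wrong, can make planning as good as direct policy learning for many objectives. We prove that it can.

**Why can a wrong model suffice?** Suppose a policy beats the planner of a model $Q$. We turn that policy into an explicit autoregressive law with smaller log loss than $Q$. It is therefore enough to find a model that none of these corrections improves. Such a model can be learned at the statistical price of choosing among the corrections, although the planner searches over all history-dependent policies.

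**The main theorem.** Let $J$ denote true expected total cost and $\pi_Q$ the optimal policy under $Q$. Given an initial model with error $\kappa$ and $N$ pairs of a decision problem and a policy $\pi$, Theorem 3 constructs a random law $\widehat Q$ such that every pair satisfies

$$\mathbb E\,J(\pi_{\widehat Q})\le(1+\varepsilon)J(\pi)+2D\Big(1+\frac1\varepsilon\Big)\frac{\log N+\kappa/K}{n+1}.\tag{2}$$

The integer $K\ge1$ counts iterations that consume no data. The constant $D$ bounds the cost of recovering from past decisions. It concerns only the controlled state, so the shocks need not be stationary, Markov or mixing. The remainder in (2) has no horizon factor and no approximation floor.

**Sharpness.** Optimizing (2) over $\varepsilon$ gives a rate that no learner can improve. Selecting one listed policy can be worse by a factor $\sqrt H$. Every deterministic learner also pays a term linear in $H$.

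**Scope.** The horizon-free results require observed exogenous shocks. For action-dependent or censored logs the floor still disappears, but we need a known logging rule and trajectory coverage. The optimal estimator is a statistical construction that uses exact planning, and we do not claim it runs in polynomial time.

**Organization and contributions.** Section 2 converts policies into model corrections. Section 3 gives the lower bounds, the main theorem, and the classification of finite systems. Section 4 constructs a single model with a simultaneous guarantee. Related work and proofs are in the appendices.

## 2 Why Does a Better Policy Give a Better Model?

### 2.1 Laws, tasks, and planners

Trajectories lie in a finite set $\Omega$ and have an unknown law $P^\star$. Models belong to a convex set $\mathcal Q$ of strictly positive laws on $\Omega$. We write

$$\mathcal L(Q)=\mathrm{KL}(P^\star\|Q)$$

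and consider two settings.

- **Exogenous setting.** A trajectory is a shock sequence $\xi_{1:H}\in\Xi^H$, including any covariates. The law $P^\star$ is arbitrary, and $\mathcal Q$ contains all positive laws.
- **Logged setting.** A trajectory is a feasible sequence $(z_1,a_1,\dots,a_H,z_{H+1})$ generated under a known logging rule $\mu$. The true continuation law $q^\star(z_{t+1}\mid h_t,a_t)$ is arbitrary. The set $\mathcal Q$ contains the positive laws whose action conditionals equal $\mu$. This constraint is linear, so $\mathcal Q$ is convex.

A *task* consists of a policy class and an expected cost $J_Q(\pi)$ under each law $Q$. We put $J=J_{P^\star}$. The *planner* $\pi_Q$ minimizes $J_Q$ over the whole class. Minimizers are assumed to exist and are chosen by a fixed rule.

### 2.2 Recoverable, curved, and bounded tasks

In the exogenous setting, a known *reactor* starts at $x_1$. In period $t$ the decision maker has seen $\xi_{<t}$ and chooses $a_t$. The shock $\xi_t$ then arrives, the cost $c_t(x_t,a_t,\xi_t)$ is paid, and

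$$x_{t+1}=\Phi_t(x_t,a_t,\xi_t).$$

Policies are deterministic functions of past shocks. Let $V_t^Q(\xi_{<t},x)$ be the optimal cost-to-go under $Q$, with $V^Q_{H+1}=0$. The planner takes Bellman-optimal actions. With finitely many actions, it breaks ties in a fixed order.

Two states are *siblings* at $\xi_{<t}$ if both can be reached from $x_1$ under those same shocks.

**Definition 1 (Task types).**

1. A reactor task is *$D$-recoverable* if it has finitely many actions, costs in $[0,1]$, and
$$|V_t^Q(\xi_{<t},x)-V_t^Q(\xi_{<t},x')|\le D-1$$
for every $Q$, every $\xi_{<t}$, and all siblings $x,x'$ at $\xi_{<t}$.

2. A reactor task is *$(\alpha,L)$-curved* if the following hold. The feasible pairs $u=(x,a)$ in each period form a convex set, and every successor state has a feasible action. The map $\Phi_t$ is affine in $u$, and $c_t$ is $\alpha$-strongly convex in $u$. For every $Q$ and $\xi_{\le t}$, the function
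$$G_t(u)=c_t(u,\xi_t)+V^Q_{t+1}\big(\xi_{\le t},\Phi_t(u,\xi_t)\big)$$
is $L$-Lipschitz.

3. In either setting, a task is *$B$-bounded* if $J_Q(\pi)=\mathbb E_QF^\pi$ for known functions $F^\pi:\Omega\to[0,B]$.

Recoverability compares states after the same shocks. Values after different shocks may differ by order $H$, as they do when demand has a persistent regime. If a controller can join the path of any other policy within $\ell$ periods, then $D=\ell+1$ works. Every reactor with finitely many actions and costs in $[0,1]$ is $H$-recoverable.

**Table 1: Representative tasks.** The first two rows have per-period costs in $[0,1]$.

| System | Type |
|---|---|
| Inventory with observed demand, and orders or returns to any level | $D=2$ |
| Storage of capacity $S$, with unit charge and discharge rates and exogenous prices | $D=S+1$ |
| $x'=A_1x+A_2a+\xi$ with $\lVert A_1\rVert\le\rho<1$, a fixed compact convex action set, and $G$-Lipschitz strongly convex costs | $L=G+G\lVert[A_1\ A_2]\rVert/(1-\rho)$ |
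| Exogenous shocks that are censored or delayed at deployment, with total cost in $[0,B]$ | $B$-bounded |
| Logged setting with total cost in $[0,B]$ and $\prod_t\pi_t/\mu_t\le C_{\rm cov}$ throughout the policy class | $C_{\rm cov}B$-bounded |

In the third row, copying actions shows that $V_t^Q$ is $G/(1-\rho)$-Lipschitz in the state. In the last row, policies use only actions supported by $\mu$, and $F^\pi$ is the importance-weighted cost.

### 2.3 The correction induced by a policy

Assign each task a pair $(\varepsilon,\Lambda)$:

$$\Lambda=\begin{cases}2D(1+1/\varepsilon),&D\text{-recoverable, any }\varepsilon>0,\\ 2L^2/\alpha,&(\alpha,L)\text{-curved, }\varepsilon=0,\\ 2B(1+1/\varepsilon),&B\text{-bounded, any }\varepsilon>0.\end{cases}\tag{3}$$

**Theorem 1 (Policy advantage yields likelihood gain).** *Fix a task, a model $Q\in\mathcal Q$, and a policy $\pi$. There is a law $T_\pi Q\in\mathcal Q$, computed from these objects and $\varepsilon$ alone, such that for every true law*

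$$J(\pi_Q)-(1+\varepsilon)J(\pi)\le\Lambda\big[\mathcal L(Q)-\mathcal L(T_\pi Q)\big].\tag{4}$$

For a recoverable task, the correction runs $\pi_Q$ and $\pi$ on the same shocks. It raises the probability of each next shock in proportion to the planner's resulting disadvantage, counting both immediate cost and cost-to-go. Formula (9) gives it explicitly.

The right side of (4) is a difference of two log losses. It can be small when both models are far from the truth.

## 3 Refinement: Statistics without an Approximation Floor

### 3.1 The learning problem

The learner observes $Z_1,\dots,Z_n\overset{\rm iid}{\sim}P^\star$. It has an initial model $Q_0\in\mathcal Q$, with $\kappa=\mathcal L(Q_0)$. It also has a finite or countable list of entries $i$, with positive weights $w_i$ summing to one. Each entry defines a map $T_i:\mathcal Q\to\mathcal Q$.

- A *decision entry* consists of a task, a pair $(\varepsilon,\Lambda)$ from (3), and a comparator policy $\pi_i$. Its map is $T_iQ=T_{\pi_i}Q$.
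- A *likelihood entry* is a candidate law $P_i\in\mathcal Q$. Its map is the constant $T_iQ=P_i$.

Different entries may have different reactors and objectives.

### 3.2 Statistical lower bounds

The first result shows that both the number of comparators and the number of objectives carry a statistical cost.

**Theorem 2 (Lower bounds for competition and for reuse).** *Let $D\ge2$ divide $H$, and let $d$ be an integer with $1\le d\le(n+1)H/D$.*

1. *There is one $D$-recoverable task with $2^d$ comparators for which every learner, allowed to output any randomized history-dependent policy $\hat\pi$, satisfies*
$$\sup_{P^\star}\Big\{\mathbb EJ(\hat\pi)-\min_iJ(\pi_i)\Big\}\ge\frac1{32}\sqrt{\frac{DHd}{n+1}}.$$

2. *There are $2^d$ $D$-recoverable tasks, with two comparators each, such that every learner that outputs one possibly random law incurs at least half this expected regret for some task and some $P^\star$.*

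Restricting the learner's output makes the horizon more expensive.

**Proposition 1 (Selection and determinism cost a horizon factor).** *Both statements concern $1$-recoverable tasks.*

1. *For $H\ge2$ and $1\le d\le n+1$, there is a task with $2^d$ comparators on which every learner that selects a comparator has worst-case expected regret at least $\frac H{32}\sqrt{d/(n+1)}$.*

2. *There is a task with two comparators on which every deterministic learner that outputs a deterministic policy satisfies*
$$\sup_{P^\star}\Big\{\mathbb EJ(\hat\pi)-\tfrac32\min_iJ(\pi_i)\Big\}\ge\frac H{64(n+1)}.$$

The second statement covers planning under any deterministically fitted law. A horizon-free estimator must therefore randomize.

### 3.3 The oracle upper bound

The estimator repeatedly replaces its model by a weighted mixture of that model's corrections. Data enter only through the weights.

Fix $K\ge1$, and set $w_{0,i}=w_i$ and $Q_{0,0}=Q_0$. For $r=0,\dots,n$, perform three steps.

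1. **Refine.** For $k=0,\dots,K-1$, let
$$Q_{r,k+1}=\sum_iw_{r,i}\,T_iQ_{r,k}.$$
2. **Sample an iterate.** Draw $k_r$ uniformly from $\{0,\dots,K-1\}$ and put $\widehat Q_r=Q_{r,k_r}$.
3. **Reweight.** If $r<n$, set $w_{r+1,i}\propto w_{r,i}\,(T_i\widehat Q_r)(Z_{r+1})$ and $Q_{r+1,0}=Q_{r,K}$.

The output is $\widehat Q=\widehat Q_r$ for an independent uniform $r\in\{0,\dots,n\}$.

**Theorem 3 (One law for many objectives, without realizability).** *Define*

$$R_i=\frac{\log(1/w_i)+\kappa/K}{n+1}.$$

*For every true law and every $n\ge0$, the following hold. Expectations are over the data and the estimator's randomness.*

1. ***Decisions.*** *Every decision entry satisfies, in its own task,*
$$\mathbb EJ(\pi_{\widehat Q})\le(1+\varepsilon)J(\pi_i)+\Lambda R_i.\tag{5}$$

2. ***Likelihood.*** *Every likelihood entry satisfies*
$$\mathbb E\,\mathrm{KL}(P^\star\|\widehat Q)\le\mathrm{KL}(P^\star\|P_i)+R_i.$$

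3. ***Unlisted tasks and policies.*** *Every task in Definition 1, every policy $\pi$, and every likelihood entry satisfy*
$$\mathbb EJ(\pi_{\widehat Q})\le(1+\varepsilon)J(\pi)+\Lambda\big[\mathrm{KL}(P^\star\|P_i)+R_i\big].$$

Part 1 is the main conclusion. Parts 2 and 3 show that the benefits of a good candidate law are retained.

For example, take $M$ candidate laws and $S$ tasks. List each candidate, and list each candidate's planner as a comparator in each task. Then $\widehat Q$ competes in every task with the candidate that is best *for that task*, at complexity $\log(M(S+1))$. Different tasks may prefer different candidates, and all candidates may have KL error of order $H$.

**Additive rates.** Since $\kappa\le\max_\omega\log(1/Q_0(\omega))$, the learner can choose $K\ge\kappa$ without knowing $P^\star$. With $N$ equally weighted entries, put $R=(1+\log N)/(n+1)$. For a recoverable task, $J(\pi_i)\le H$, and the choice $\varepsilon=\sqrt{2DR/H}$ gives

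$$\mathbb EJ(\pi_{\widehat Q})-J(\pi_i)\le2\sqrt{2DHR}+2DR.\tag{6}$$

This matches both parts of Theorem 2 up to a universal constant.

For a curved task, the total regret is at most $2L^2R/\alpha$, with no dependence on $H$.

In the logged setting, with total costs in $[0,B]$, the choice $\varepsilon=\sqrt{2C_{\rm cov}R}$ gives regret at most

$$2B\sqrt{2C_{\rm cov}R}+2BC_{\rm cov}R.$$

Against listed comparators, this is the counterpart of (1) with $\kappa$ removed.

**Remark 1 (No data).** Take $n=0$ and let $P^\star$ be a point mass. Then (6) holds on every fixed shock sequence. Hence a model can be drawn before any data arrive so that ordinary stochastic dynamic programming under it has sublinear expected adversarial regret in every listed recoverable task.

### 3.4 When the horizon can be removed

Fix a time-homogeneous reactor $\Phi:\mathcal X\times\mathcal A\times\Xi\to\mathcal X$, with all three sets finite and $|\Xi|\ge2$. Let $\mathrm{Reach}(x,v)$ be the set of states reachable from $x$ along the shock word $v$.

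Call the reactor *merging* if there is an $\ell\ge1$ such that

$$\mathrm{Reach}(x,v)=\mathrm{Reach}(x',v)\quad\text{for all siblings }x,x'\text{ and all }v\in\Xi^\ell.$$

This asks only that past decisions be reversible with advance knowledge of the shocks.

Let $\Lambda_H^\star$ be the infimum of the constants $\Lambda$ with the following property. For all $n\ge0$, all costs $c_t\in[0,1]$, and all lists of $N\ge2$ comparators, some unrestricted learner achieves

$$\mathbb EJ(\hat\pi)\le2\min_iJ(\pi_i)+\Lambda\frac{\log N}{n+1}\qquad\text{for every }P^\star.$$

**Theorem 4 (Horizon dichotomy).** *A merging reactor is $(\ell|\mathcal A|^\ell+1)$-recoverable for all horizons and costs, and $\Lambda_H^\star=O(1)$. For every other reactor, $\Lambda_H^\star=\Theta(H)$. The implied constants depend only on the reactor. In both cases, planning under the law of Theorem 3 attains the stated order.*

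Thus, on a finite time-homogeneous reactor, abandoning the reusable model never improves the order of the worst-case horizon factor.

## 4 From Corrections to a Single Reusable Model

Theorem 3 controls an expectation for each entry. It does not say that one realized $\widehat Q$ is good for all entries at once. A greedy use of Theorem 1 provides that guarantee at a slower rate, and its first step needs no list.

Work in the exogenous setting and fix $\gamma\in(0,1]$. A *$\gamma$-defeat* of $Q$ is a task and a policy $\pi$ with $J(\pi_Q)\ge J(\pi)+\gamma H$.

**Theorem 5 (Few defeats and a simultaneous guarantee).** *Suppose all tasks are $D$-recoverable. Parts 1 and 2 also hold for $H$-bounded tasks, with $D=H$.*

1. ***Arbitrary challengers.*** *Start from $Q_0$ and answer each $\gamma$-defeat by $Q\leftarrow T_\pi Q$, using $\varepsilon=\gamma/2$. However the tasks and policies are chosen, at most $12D\kappa/(\gamma^2H)$ defeats occur.*

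2. ***One model.*** *Given $N$ task–policy pairs and $\delta\in(0,1)$, put $k=\lfloor48D\kappa/(\gamma^2H)\rfloor$. There is a deterministic learner that, with probability at least $1-\delta$, makes at most $k$ corrections, uses*
$$O\Big(\frac{k+1}{\gamma^2}\log\frac{2N(k+1)}\delta\Big)$$
*trajectories, and returns a law with $J(\pi_{\widehat Q})\le J(\pi)+\gamma H$ for all $N$ pairs simultaneously.*

3. ***Finite memory.*** *Suppose $Q_0$ has $s_0$ memory states, each comparator has at most $s_1$, and each reactor has at most $X$ states. Memory is updated deterministically from the period, the previous memory, and the shock. On the event in part 2, the returned law has at most $s_0(s_1X^2)^k$ memory states. Learning and exact planning use a number of arithmetic operations polynomial in this size, the sample size, and $H,N,X,s_1,|\mathcal A|,|\Xi|$.*

The bounds involve $\kappa/H$, the excess loss per token. For the uniform initial model this is at most $\log|\Xi|$. In recoverable tasks, the number of defeats, the sample size and the memory are then bounded independently of the horizon. The corrections in part 1 use no shock data, so they also apply when a defeat is detected only by comparing realized costs.

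## 5 Conclusion

Planning under a learned autoregressive law does not require that law to be accurate. To compete with a family of policies, it suffices that the corrections they induce fail to improve its log loss. This property can be learned for many objectives together, at the minimax rate and without an approximation floor.

Two questions remain open here. We do not know whether one realized model can serve all objectives simultaneously at the rate (6). We also do not remove trajectory coverage from the logged setting, where the coverage constant can be exponential in $H$.

## A Related Work

**Joint KL and misspecified planning.** The question, the reactor formulation, and the emphasis on learner scope come from Xu, Yuan and Zhan (2026). Ross and Bagnell (2012) and Simchowitz et al. (2021) also give planning guarantees that retain a term for model or prior error. For stateless decisions, Hutter (2003) proves loss bounds in terms of joint KL that anticipate the form of Theorem 3(3). Sinclair et al. (2023) study learning from recorded exogenous inputs.

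**Decision-aware models.** Value-aware and value-equivalent learning fit models to the quantities used in planning (Farahmand et al., 2017; Grimm et al., 2020). Elmachtoub et al. (2023) show that, for a fixed parametric class, misspecification favors objective-specific training over estimate-then-optimize. Our estimator escapes that comparison by leaving the candidate class.

**Omniprediction and defensive forecasting.** One predictor serving many losses without realizability is the idea of omniprediction (Gopalan et al., 2022, 2023). Kim and Perdomo (2023) extend it to binary outcomes affected by a single decision. Forecasts that withstand prescribed tests go back to Sandroni (2003) and Vovk et al. (2005), with high-dimensional versions by Noarov et al. (2025) and Farina and Perdomo (2026). Mohri et al. (2026) modify next-token models so that smoothed best responses have low regret in stateless decisions.

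Our bounded-task result is a log-loss form of these ideas. Treating a whole trajectory as one bounded outcome leads to regret of order $H\sqrt{\log N/n}$. To our knowledge, the horizon-free guarantee for exact closed-loop planners under one shared law, its optimality, and the classification in Theorem 4 are new.

**Policy aggregation.** For one fixed task with bounded switching costs, competing with a list by switching among its members is classical (Blum and Burch, 2000; Merhav et al., 2002). Those methods return a controller for that task. Theorem 3 returns a law that is handed to an unrestricted planner in every task.

**Techniques.** The weight update is the progressive mixture rule (Yang, 2000; Catoni, 2004). Treating transformations as experts follows Gordon et al. (2008), and replacing a fixed point by a random iterate follows Zhang et al. (2024). The multiplicative correction is a bet in the sense of Kelly (1956). The greedy argument of Theorem 5 follows the potential method of multicalibration (Hébert-Johnson et al., 2018), and its first part resembles online inverse optimization (Bärmann et al., 2017). Błasiok et al. (2023) and Cao and Vempala (2025) relate local optimality of a prediction loss to calibration and to indistinguishability, respectively.

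## B Notation Summary

| Symbol | Meaning |
|---|---|
| $\mathcal L(Q)$, $\kappa$ | Joint-KL error of $Q$ and of the initial model |
| $J$, $\pi_Q$ | True expected cost, and the planner under $Q$ |
| $T_\pi Q$ | Correction of $Q$ induced by $\pi$ |
| $D$, $\Lambda$ | Recovery cost, and the task constant in (3) |
| $K$ | Refinement iterations per stage |

## C Proofs of the Theoretical Results

### C.1 Proof of Theorem 1

*Proof.* For $\varepsilon>0$, put $\theta=\varepsilon/(2+\varepsilon)$. Then

$$\frac{1+\theta}{1-\theta}=1+\varepsilon,\qquad\frac{1+\theta}\theta=2\Big(1+\frac1\varepsilon\Big).$$

Suppose $\lambda>0$, $y,y'\ge0$, and both $s$ and $s+\lambda(y-y')$ lie in $[1-\theta,1+\theta]$. By the mean value theorem, for some $s'$ in that interval,

$$\log\frac{s+\lambda(y-y')}s=\frac{\lambda(y-y')}{s'}\ge\frac\lambda{1+\theta}\big(y-(1+\varepsilon)y'\big).\tag{7}$$

In each case we construct a positive law $Q'$ satisfying, on every trajectory,

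$$\Lambda\log\frac{Q'}Q\ge F^{\pi_Q}-(1+\varepsilon)F^\pi.\tag{8}$$

For reactor tasks, $F^\pi$ denotes total realized cost. Taking expectations under $P^\star$ gives (4) for $Q'$.

*Recoverable tasks.* Run $\pi_Q$ and $\pi$ on the same shocks. Denote their states by $\hat x_t,x_t$ and their costs by $\hat c_t,c_t$. Put

$$g_t=\hat c_t-c_t,\qquad W_t=V_t^Q(\xi_{<t},\hat x_t)-V_t^Q(\xi_{<t},x_t).$$

Both $g_t$ and $W_{t+1}$ are functions of $\xi_{\le t}$. The two states are siblings, so $|W_{t+1}|\le D-1$ and $|g_t+W_{t+1}|\le D$. Also $W_1=W_{H+1}=0$.

The Bellman equation holds with equality for the planner's action and as an inequality for the comparator's. Hence

$$\mathbb E_Q[g_t+W_{t+1}\mid\xi_{<t}]\le W_t.$$

With $\lambda=\theta/D$, define

$$Q'(\xi_t\mid\xi_{<t})\ \propto\ Q(\xi_t\mid\xi_{<t})\,\big[1+\lambda(g_t+W_{t+1})\big].\tag{9}$$

The bracket is positive, and the normalizer is at most $1+\lambda W_t$. Therefore

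$$\log\frac{Q'}Q\ge\sum_{t=1}^H\log\frac{1+\lambda(g_t+W_{t+1})}{1+\lambda W_t}=\sum_{t=1}^H\log\frac{1+\lambda W_{t+1}+\lambda g_t}{1+\lambda W_{t+1}}.$$

The equality shifts the denominators, using $W_1=W_{H+1}=0$. Applying (7) to each term proves (8). Set $T_\pi Q=Q'$.

*Curved tasks.* Let $\hat u_t,u_t$ be the state–action pairs of the two policies. Put $\bar u_t=(\hat u_t+u_t)/2$ and $d_t=\|\hat u_t-u_t\|$. All these quantities depend only on $\xi_{<t}$. By convexity of the constraints and affinity of the dynamics, $(\bar u_t)$ is a feasible path. Denote its states and costs by $\bar x_t,\bar c_t$.

Set

$$W_t=V_t^Q(\xi_{<t},\hat x_t)-V_t^Q(\xi_{<t},\bar x_t),\qquad Y_t=G_t(\hat u_t)-G_t(\bar u_t)=\hat c_t-\bar c_t+W_{t+1}.$$

As before, $\mathbb E_Q[Y_t\mid\xi_{<t}]\le W_t$ and $W_1=W_{H+1}=0$. Moreover $|Y_t|\le Ld_t/2$.

With $\lambda=\alpha/L^2$, define $Q'(\xi_t\mid\xi_{<t})\propto Q(\xi_t\mid\xi_{<t})e^{\lambda Y_t}$. Hoeffding's lemma bounds the log normalizer by $\lambda W_t+\lambda^2L^2d_t^2/8$. Strong convexity gives $\bar c_t\le(\hat c_t+c_t)/2-\alpha d_t^2/8$. After the $W_t$ terms telescope,

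$$\log\frac{Q'}Q\ge\sum_t\Big[\lambda(\hat c_t-\bar c_t)-\frac{\lambda^2L^2d_t^2}8\Big]\ge\frac\lambda2\sum_t(\hat c_t-c_t).$$

This is (8) with $\varepsilon=0$. Set $T_\pi Q=Q'$.

*Bounded tasks.* With $\lambda=\theta/B$, let $Q'\propto Q\,[1+\lambda(F^{\pi_Q}-F^\pi)]$. The normalizer is at most one because $\pi_Q$ minimizes $J_Q$. Inequality (7) with $s=1$ gives (8).

In the exogenous setting, set $T_\pi Q=Q'$. In the logged setting, obtain $T_\pi Q$ by keeping the initial law and observation conditionals of $Q'$ and replacing its action conditionals by $\mu$. The result lies in $\mathcal Q$. In the KL chain rule, this replacement leaves the observation terms unchanged and sets the nonnegative action terms to zero. Thus $\mathcal L(T_\pi Q)\le\mathcal L(Q')$, and (4) follows. □

### C.2 Proof of Theorem 2

*Proof. Part 1.* Divide time into $b=H/D$ blocks, and let $\Xi=\{0,\dots,d\}$. The first shock of a block is its context. The second, truncated at one, is its label $y$. The action in the second period is a binary guess, made before the label is seen.

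A wrong guess costs one in each of periods $2,\dots,D$ of the block. The state stores the mistake and is cleared when the block ends. The task is therefore $D$-recoverable. The comparators are the $2^d$ maps from $[d]$ to guesses.

Put $m=(n+1)b$ and $\eta=\frac18\sqrt{d/m}\le\frac18$. For $\sigma\in\{\pm1\}^d$, let $P_\sigma$ have independent blocks. In each, the context $j$ is uniform on $[d]$, the label is $\mathrm{Bern}(\frac12+\sigma_j\eta)$, and the remaining shocks are zero. The best comparator guesses $\mathbf 1\{\sigma_j=1\}$. Each departure from this guess adds $2\eta(D-1)$ to the expected cost.

Fix a deployment block with context $j$. The learner's guess depends on independent randomness and at most $m$ other context–label pairs. Flipping $\sigma_j$ changes the law of these pairs by a KL divergence of at most

$$\frac md\cdot2\eta\log\frac{1+2\eta}{1-2\eta}\le\frac{16m\eta^2}d=\frac14.$$

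By Pinsker's inequality, the total variation distance is at most $1/2$. Under a uniform $\sigma$, the guess therefore departs from the best comparator with probability at least $1/4$. The average regret is at least

$$\frac{b(D-1)\eta}2\ge\frac{H\eta}4=\frac1{32}\sqrt{\frac{DHd}{n+1}}.$$

*Part 2.* For $S\subseteq[d]$, let task $S$ charge only those blocks whose context lies in $S$. The state also records this membership. The comparators are the two constant guesses.

A guess affects no later block. In every charged block, the planner under $Q$ therefore guesses the label that $Q$ considers more likely. This rule, including its tie-breaking, does not depend on $S$.

Apply part 1 to this common rule under $\widehat Q$, and fix a $\sigma$ for which the bound holds. Let $S=\{j:\sigma_j=1\}$. The rule's regret is the sum of the regret in task $S$ against the constant $1$ and the regret in task $[d]\setminus S$ against the constant $0$. One of the two expectations is at least half the total. □

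### C.3 Proof of Proposition 1

*Proof. Part 1.* Draw one context and one label as in Section C.2 with $b=1$, and repeat the label in periods $2,\dots,H$. Allow a new guess in each of these periods, at cost one per error. The task has no state, so it is $1$-recoverable.

Each comparator repeats a fixed function of the context. Its cost equals that of the corresponding guess in Section C.2 with $D=H$, and the data carry the same information. Theorem 2(1) with $D=H$ gives the bound.

*Part 2.* Let $\Xi=\{0,1,\bot\}$. A binary guess $a_t$ costs $\mathbf 1\{\xi_t\ne\bot,\ a_t\ne\xi_t\}$, and the comparators are the two constants.

Let $\pi_0$ be the learner's output on $n$ copies of $\bot^H$. Since $\pi_0$ is deterministic, some binary sequence $\omega$ makes it err in every period. Give $\omega$ probability $p=1/(8(n+1))$, and give $\bot^H$ the remaining mass.

The learner outputs $\pi_0$ with probability at least $7/8$, so its expected cost is at least $7pH/8$. The better constant costs at most $pH/2$. The stated excess is at least $pH/8=H/(64(n+1))$. □

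### C.4 Proof of Theorem 3

*Proof.* We show that every entry satisfies

$$\mathbb E\big[\mathcal L(\widehat Q)-\mathcal L(T_i\widehat Q)\big]\le R_i.\tag{10}$$

All laws are positive and the procedure has finitely many outcomes, so all expectations are finite. Put

$$Q_r^+=Q_{r,k_r+1}=\sum_jw_{r,j}T_j\widehat Q_r.$$

For the analysis, draw an extra sample $Z_{n+1}$ and perform the weight update at $r=n$ as well. The update is

$$\frac{w_{r+1,i}}{w_{r,i}}=\frac{(T_i\widehat Q_r)(Z_{r+1})}{Q_r^+(Z_{r+1})}.$$

Since $w_{n+1,i}\le1$, the logarithms of these ratios sum to at most $\log(1/w_i)$. The sample $Z_{r+1}$ is independent of $(\widehat Q_r,Q_r^+)$. Taking expectations gives

$$\sum_{r=0}^n\mathbb E\big[\mathcal L(Q_r^+)-\mathcal L(T_i\widehat Q_r)\big]\le\log\frac1{w_i}.\tag{11}$$

The index $k_r$ is uniform and independent of $Q_{r,0},\dots,Q_{r,K}$. Averaging over it telescopes:

$$\mathbb E\big[\mathcal L(\widehat Q_r)-\mathcal L(Q_r^+)\big]=\frac1K\,\mathbb E\big[\mathcal L(Q_{r,0})-\mathcal L(Q_{r,K})\big].$$

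Because $Q_{r+1,0}=Q_{r,K}$, summing over $r$ telescopes again. As $\mathcal L\ge0$,

$$\sum_{r=0}^n\mathbb E\big[\mathcal L(\widehat Q_r)-\mathcal L(Q_r^+)\big]\le\frac\kappa K.\tag{12}$$

Add (11) and (12), then divide by $n+1$, to obtain (10).

For a decision entry, (10) and Theorem 1 give part 1. For a likelihood entry, $T_i\widehat Q=P_i$, so (10) is part 2. For part 3, apply Theorem 1, discard the nonnegative term $\mathcal L(T_\pi\widehat Q)$, and use part 2. □

### C.5 Proof of Theorem 4

*Proof. Upper bounds.* Suppose the reactor is merging. Fix $Q$, a shock history, and siblings $x,x'$ at that history. Starting from $x'$, simulate the $Q$-optimal policy from $x$ on the observed shocks. Every $\ell$ periods, check whether the two states agree. If they do, copy the simulated policy from then on. Otherwise play $\ell$ independent uniform actions.

The two states remain siblings. For each fixed shock sequence, the simulated state after $\ell$ more periods is therefore reachable from the actual state. Each complete attempt succeeds with probability at least $|\mathcal A|^{-\ell}$.

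The expected number of periods before copying begins or the horizon ends is at most $\ell|\mathcal A|^\ell$. Each adds at most one to the cost. A randomized policy cannot beat the Bellman value, so

$$V_t^Q(\xi_{<t},x')\le V_t^Q(\xi_{<t},x)+\ell|\mathcal A|^\ell.$$

Symmetry proves recoverability.

Apply Theorem 3 with $\varepsilon=1$, uniform weights, and $K\ge\kappa$. Since $4(1+\log N)\le10\log N$ for $N\ge2$, we obtain $\Lambda_H^\star\le10D$. This is $O(1)$ for a merging reactor and at most $10H$ for any reactor.

*Lower bound.* Suppose the reactor is not merging. For every length, there are ordered siblings $(x,x')$ and a word $v$ of that length with

$$\mathrm{Reach}(x,v)\not\subseteq\mathrm{Reach}(x',v).$$

Inclusion persists when a word is extended, so noninclusion passes to prefixes. There are finitely many pairs, so one pair works for every length.

Fix this pair. Let $u$, of length $k\ge1$, be a shock word along which action strings $\mathbf a$ and $\mathbf a'$ lead from $x_1$ to $x$ and $x'$. Choose a witnessing word $v$ of length $H-k$. Choose a path $y_0=x,y_1,\dots,y_{H-k}$ along $v$ that ends outside $\mathrm{Reach}(x',v)$. Then $y_s\notin\mathrm{Reach}(x',v_{1:s})$ for every $s$.

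Define the costs by

$$c_t=\mathbf 1\{a_t\ne a'_t\}\quad(t\le k),\qquad c_{k+s}=\mathbf 1\{\xi_{k+s}=v_s,\ x_{k+s}\ne y_{s-1}\}\quad(1\le s\le H-k).$$

Let $\bar v$ differ from $v$ in every position. A policy that plays $\mathbf a'$ along $u$ pays zero on $u\bar v$ and $H-k$ on $uv$. Every other policy pays at least one on $u\bar v$.

Take two comparators. The first starts with $\mathbf a'$. The second plays $\mathbf a$ and then the actions of the chosen path, so it pays at most $k$ on both words.

For large $H$, set

$$n+1=\Big\lfloor\frac{H-k}{8(2k+1)}\Big\rfloor,\qquad p=\frac1{2(n+1)}.$$

Let $\beta$ be the probability that the learner plays $\mathbf a'$ along $u$ after seeing $n$ copies of $u\bar v$.

If $\beta<1/2$, let $P^\star$ be the point mass at $u\bar v$. The first comparator costs zero, and the learner's expected cost exceeds $1/2$.

If $\beta\ge1/2$, give $uv$ probability $p$ and $u\bar v$ the remaining mass. The sample contains only $u\bar v$ with probability at least $1/2$. The learner's excess over twice the best comparator is then at least

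$$\frac{p(H-k)}4-2k\ge1.$$

In both cases $\Lambda_H^\star\ge(n+1)/(2\log2)=\Omega(H)$. □

### C.6 Proof of Theorem 5

*Proof. Part 1.* Since $J(\pi)\le H$, a $\gamma$-defeat makes the left side of (4) at least $\gamma H/2$. Also $\Lambda=2D(1+2/\gamma)\le6D/\gamma$. Each correction thus lowers $\mathcal L$ by at least $\gamma^2H/(12D)$. The loss starts at $\kappa$ and stays nonnegative, which bounds the number of defeats.

*Part 2.* In round $r=1,2,\dots$, draw

$$m_r=\big\lceil32\gamma^{-2}\log(4Nr^2/\delta)\big\rceil$$

fresh trajectories. For each pair, estimate $J(\pi_Q)-J(\pi)$ by running both policies on these shocks. If some estimate exceeds $3\gamma H/4$, apply the correction for the first such pair with $\varepsilon=\gamma/4$. Otherwise return $Q$.

Each cost difference lies in $[-H,H]$. Conditionally on earlier rounds, Hoeffding's inequality bounds the probability that some estimate errs by more than $\gamma H/4$ by

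$$2Ne^{-m_r\gamma^2/32}\le\frac\delta{2r^2}.$$

With probability at least $1-\delta$, no such error ever occurs. On this event every correction answers a $(\gamma/2)$-defeat, so part 1 allows at most $k$ corrections. At termination, every true difference is at most $\gamma H$. Summing $m_r$ over $r\le k+1$ gives the sample bound.

*Part 3.* Suppose $Q$ has $s$ memory states. Its value functions and planners depend only on the period, the memory, and the physical state. Backward induction computes them on at most $sX$ states per period.

The conditional law (9) is determined by the period, the memory of $Q$, the two physical states, and the comparator's memory. All of these update deterministically from the next shock. Hence $T_\pi Q$ has at most $s\,s_1X^2$ memory states, and its tables can be computed directly. Induction over the corrections proves the claim. □
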